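\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,enumitem,algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}

\title{Anderson Acceleration With Uniform Superlinear Convergence\\ Near Bifurcation Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce a safeguarded Anderson accelerated perturbed Newton method whose iteration count stays doubly logarithmic as a bifurcation point is approached and crossed. Suppose an analytic map has a root of finite multiplicity, with a null space of any dimension. For every nearby problem, and from every initial guess in a fixed ball, the method either reduces the residual below $\eps$ or correctly reports that there is no nearby root in $\mathcal{O}(\log\log(1/\eps))$ iterations. The constants are the same for all of these problems, whether they are singular, nearly singular, or nonsingular. An iteration uses one function value, one Jacobian, and one linear solve of full size. The method is not given the multiplicity, and neither 2-regularity nor an error bound is assumed, so pitchfork bifurcations are included. Variants enclose all nearby roots at once and treat smooth problems. When the null space is one dimensional, we prove that no deterministic method based on function and Jacobian values does better by more than a constant factor, whether or not the root is isolated.
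\end{abstract}

\section{Introduction}

A parameter-dependent system $f(x,\lambda)=0$, with $x\in\R^n$, is often of most interest near a bifurcation point $(x^*,\lambda^*)$, where the Jacobian is singular. This is also where it is hardest to solve. At $\lambda=\lambda^*$, Newton's method and perturbed Newton methods (pNMs) converge linearly in a starlike domain if the root is 2-regular \cite{Gr85,IKS18}. Without 2-regularity, Newton's method can diverge from arbitrarily close initial guesses \cite{GO83}. For $\lambda\ne\lambda^*$ the roots are typically nonsingular, but the region of quadratic convergence shrinks as $\lambda\to\lambda^*$, and a long linear phase comes first \cite{DK85}.

Anderson acceleration \cite{An65} was proposed as a remedy by Dallas and Pollock \cite{DP23}, Dallas, Pollock and Rebholz \cite{DPR24}, and, for general pNMs, Dallas \cite{Da25}. The aim of these papers is a single solver that is fast at and near bifurcation points without being told which case it is in. The theory in \cite{Da25} gives linear convergence at a 2-regular root with a one dimensional null space, and it shows that safeguarding preserves superlinear convergence where the underlying method already has it. This leaves two gaps. The transition between the two regimes is not covered. Also, 2-regularity fails at a bifurcation that breaks a reflection symmetry (see Section \ref{subsec:special}), and the channel flow problem of \cite{DPR24,Da25} has a bifurcation of this kind.

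Several methods converge superlinearly when the root is {\it exactly} singular. They include overrelaxation and bordering \cite{Gr85,KS83}, scalar Newton--Anderson \cite{Po19}, deflation \cite{LLZ23,LVZ06}, and a recent endgame for corank-one polynomial systems \cite{KKZ26}. A different question is whether the bounds can be made uniform over all nearby problems. The family
\begin{align}\label{eq:ghost}
 f(x,\lambda)=(x^2+\lambda_1)(x-\lambda_2)
\end{align}
shows the difficulty. If $\lambda_2\neq0$ and $\lambda_1>0$ is tiny, then $x=0$ looks like a double root for as long as one likes, although the only real root is $\lambda_2$. Thus no H\"older error bound, of the kind used for Levenberg-Marquardt in \cite{AAFV19}, holds uniformly in $\lambda$. Two earlier lines of work come closest to a uniform result. Giusti, Lecerf, Salvy and Yakoubsohn \cite{GLSY07} approach a corank-one cluster of complex roots quadratically, using its multiplicity and higher derivatives, and stop at a distance comparable to its diameter. Renegar \cite{Re92} obtains $\log\log(1/\eps)$ bounds with no condition number for explicitly given polynomials, by elimination, at a cost exponential in $n$.

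Our main result, Theorem \ref{thm:main}, closes both gaps. Let the singular root have multiplicity $\mu$, and let $d\geq 1$ be an upper bound on the dimension of the null space. We give a safeguarded Anderson accelerated pNM that solves every nearby problem to residual $\eps$, or excludes a nearby root, within
\begin{align}\label{eq:intro}
 \mu\,\frac{\log\log(1/\eps)}{\log\zeta}+C
\end{align}
iterations. Here $\zeta>1$ solves $\zeta^{d+1}=\zeta^d+r$, the number $r\in(0,1)$ is chosen by the user, and $C$ does not depend on the distance to the bifurcation. As $r\to1$, $\zeta$ tends to the classical order of the $(d+1)$-point secant method at a nonsingular root \cite{OR70}. We know of no earlier uniform bound of this type for a method that uses one Newton-type solve per step.

The iterates have Anderson's form, but the safeguard selects the weights in a new way, and the theorem makes no claim about the classical weights. Several ingredients are borrowed. The pNM is the standard bordered form of Lyapunov--Schmidt reduction \cite{Go00}. Fitting a nonlinear model in a few directions is the idea behind tensor methods \cite{SF84}. The weights are those of kriging, and the rule for the next point is modeled on global optimization \cite{Gu01,Ku64}. Bounding a product of successive distances by a determinant is a familiar step in the study of greedy approximation and of Gaussian process bandits \cite{DPW13,SKKS10}. The new observation is that Weierstrass-type division bounds this determinant on the set where the residual is small. The bound does not depend on how the singular root has split, and it forces doubly exponential decay.

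Section \ref{sec:pnm} describes the underlying pNM, and Section \ref{sec:aa} the acceleration and its safeguard. Convergence is proved in Section \ref{sec:cvg}. Section \ref{sec:lower} contains the lower bounds.

We use the following notation. An unmarked $\|\cdot\|$ is the Euclidean norm, or the norm of the Hilbert space at hand, and $\log$ is the natural logarithm. Subscripts count iterations, and $t^{(i)}$ is the $i$th component of $t$. Fix $x^*\in\R^n$ and $b>0$. Let $\mathcal{F}$ be the space of bounded holomorphic maps from $\{x\in\mathbb{C}^n:\|x-x^*\|<b\}$ to $\mathbb{C}^n$ that are real at real points, with the supremum norm $\|\cdot\|_{\mathcal F}$. The problem at the bifurcation point is $f_*$, and the problem being solved is $f$. All iterates are real, and ``root'' means real root unless stated otherwise. Throughout, $0<\eps\le 1/e$. In Sections \ref{sec:pnm}--\ref{sec:cvg}, the positive constants $c$ and $C$ may change from line to line. They depend on $f_*$, $x^*$, $b$, and the inputs $U$, $V$, $R$, $r$ defined below, and on nothing else.

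\section{Perturbed Newton Methods}\label{sec:pnm}

A pNM \cite{IKS18,Da25} computes its update from
\begin{align}\label{eq:pnm}
 [f'(x_k)+\Omega_k]\,w_{k+1}=-f(x_k)+\omega_k .
\end{align}
We take $\Omega_k=0$ and confine $\omega_k$ to a fixed subspace of small dimension.

\begin{assumption}\label{ass}
\phantom{.}
\begin{enumerate}[itemsep=0.1em]
\item $f_*\in\mathcal F$ and $f_*(x^*)=0$.
\item $U,V\in\R^{n\times d}$, with $d\ge1$, have orthonormal columns, and the following matrix is invertible:
\[
 J_*=\begin{pmatrix} f_*'(x^*)&-U\\ V^T&0\end{pmatrix}.
\]
\end{enumerate}
\end{assumption}

If $d$ is at least the dimension of the null space of $f_*'(x^*)$, the singular vectors for the $d$ smallest singular values satisfy the second condition. Since $\det J_*$ is a polynomial in $U$ and $V$, almost every other choice does too. The null space therefore need not be known.

The {\it multiplicity} of $x^*$ is
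\[
 \mu=\dim\ \R\{x-x^*\}/(f_*),
\]
where $\R\{x-x^*\}$ is the ring of convergent power series and $(f_*)$ is the ideal generated by the components of $f_*$. It is finite exactly when $x^*$ is isolated among the complex roots. An ideal of codimension $\mu$ in such a ring contains every monomial of degree $\mu$. See \cite[Section 5]{AGV85} for both facts.

We call a problem $f\in\mathcal F$ and an initial guess $x_0$ {\it $\delta$-close} if $\|f-f_*\|_{\mathcal F}\le\delta$ and $\|x_0-x^*\|\le\delta$. Given an iterate $x_k$ and a target $t_k\in\R^d$, our pNM solves the linear system
\begin{align}\label{eq:step}
 f'(x_k)w_{k+1}=-f(x_k)+U\sigma_k,\qquad V^T(x_k+w_{k+1}-x_0)=t_k
\end{align}
for $w_{k+1}\in\R^n$ and $\sigma_k\in\R^d$. This is \eqref{eq:pnm} with $\omega_k=U\sigma_k$. The vector $\sigma_k$ is the part of the residual that the step leaves behind. The next lemma collects standard facts in the uniform form that we need. We write $z^*=(x^*,0)\in\R^{n+d}$.

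\begin{lemma}\label{lem:red}
Let Assumption \ref{ass} hold. There are $R_0,\delta_0>0$ and $0<b_1\le\min\{1,b/2\}$ such that the following hold whenever $f$ and $x_0$ are $\delta$-close with $\delta\le\delta_0$. Let $D=\{t\in\mathbb{C}^d:\max_i|t^{(i)}|<2R_0\}$.
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item There is a holomorphic map $Z=(X,\phi):D\to\mathbb{C}^n\times\mathbb{C}^d$, real at real points, with
\[
 f(X(t))=U\phi(t),\qquad V^T(X(t)-x_0)=t,\qquad \|Z(t)-z^*\|\le b_1/2 .
\]
If $Z_*=(X_*,\phi_*)$ is this map for $f_*$ and $x^*$, then $Z_*(0)=z^*$ and $\|Z-Z_*\|\le C\delta$ on $D$.
\item If $\|x-x^*\|\le b_1$ and $t=V^T(x-x_0)\in D$, then $\|(x,0)-Z(t)\|\le C\|f(x)\|$.
\item If $\|x_k-x^*\|\le b_1$ and $t_k\in D$, then \eqref{eq:step} has a unique solution, and
\[
 \|(x_k+w_{k+1},\sigma_k)-Z(t_k)\|\le C\|x_k-X(t_k)\|^2 .
\]
\item $\dim\R\{t\}/(\phi_*)=\mu$.
\end{enumerate}
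\end{lemma}

\begin{proof}
Let $F(x,\sigma)=(f(x)-U\sigma,\,V^T(x-x_0))$, and let $F_*$ be this map for $f_*$ and $x^*$. The Jacobian $J(x)$ of $F$ does not depend on $\sigma$. By Cauchy's estimates we can choose $b_1$ and $\delta_0$ so that $\|I-J_*^{-1}J(x)\|\le1/2$ for all complex $x$ with $\|x-x^*\|\le b_1$. For such $x$ we have $\|J(x)^{-1}\|\le C$. For $z$ and $z'$ whose first components lie in this ball,
\begin{align}\label{eq:inj}
 \|z-z'\|\le C\|F(z)-F(z')\| .
\end{align}
If $R_0$ and $\delta_0$ are small and $t\in D$, then $z\mapsto z-J_*^{-1}(F(z)-(0,t))$ is a contraction of the closed ball of radius $b_1/2$ about $z^*$ into itself. Its fixed point $Z(t)$ is a uniform limit of holomorphic maps that are real at real points. By \eqref{eq:inj}, $\|Z-Z_*\|\le C\|F_*(Z_*)-F(Z_*)\|\le C\delta$. This proves (a). Part (b) follows from \eqref{eq:inj} and $F(x,0)-F(Z(t))=(f(x),0)$.

The matrix of \eqref{eq:step} is $J(x_k)$. Writing $X=X(t_k)$, we have
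\[
 J(x_k)\big[(x_k+w_{k+1},\sigma_k)-Z(t_k)\big]=\big(f(X)-f(x_k)-f'(x_k)(X-x_k),\ 0\big),
\]
and Taylor's theorem gives (c). Finally, $(y,t)=F_*(x,\sigma)$ is an analytic change of coordinates, and $\sigma=\phi_*(t)$ when $y=0$. Hence
\[
 \R\{x-x^*\}/(f_*)\cong\R\{x-x^*,\sigma\}/(f_*-U\sigma,\ \sigma)\cong\R\{t\}/(\phi_*),
\]
which is (d).
\end{proof}

Thus the roots of $f$ near $x^*$ are the points $X(t)$ with $\phi(t)=0$, and each pNM step returns an approximate sample of $Z$. It remains to decide where to sample and how to combine the samples.

\section{Anderson Acceleration and Safeguarding}\label{sec:aa}

\subsection{Anderson Acceleration}

In its constrained form, Anderson acceleration sets
\begin{align}\label{eq:aa}
 x_{k}=\sum_{j<k}\alpha_j\,(x_j+w_{j+1}),\qquad \sum_{j<k}\alpha_j=1,
\end{align}
with weights that make the same combination of past residuals small. The combined residual predicts the new residual exactly if the problem is affine. Near a bifurcation point, however, the linear part of $\phi$ can be negligible, and the weights have to be restricted.

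The $\gamma$-safeguarding of \cite{DP23,DPR24,Da25} pulls the weights toward the unaccelerated step. This limits the speed. For Newton's method on $f(x)=x^2$ with $x_0>0$, the adaptive version \cite[Algorithms 4 and 5]{Da25} with parameter $r\in(0,1)$ reduces to
\[
 x_{k+1}=\frac{1-r_{k+1}}{2(1-r_{k+1}\eta_{k+1})}\,x_k\ \ge\ \frac{1-r}{2}\,x_k,\qquad \eta_{k+1}=\frac{x_k}{x_{k-1}},\quad r_{k+1}=\min\{\eta_{k+1},r\}.
\]
Its worst-case iteration count near a fold is therefore at least a multiple of $\log(1/\eps)$.

\subsection{Kernel Safeguarding}

We instead keep only those weights that remain accurate for nonlinear functions of $t$. Fix $R>0$, $r\in(0,1)$, and a search region $T=[-\rho,\rho]^d$ with $0<\rho\le R/2$. Suppose that we have targets $t_0,\dots,t_{k-1}\in T$ and positive error estimates $h_0,\dots,h_{k-1}$. For $t\in T$ define $s_k(t)\geq 0$ by
\begin{align}\label{eq:s}
 s_k(t)^2=\min_{\sum_j\alpha_j=1}\ \Bigg[\sum_{\beta\in\mathbb{N}_0^d}R^{-2|\beta|}\Big(t^\beta-\sum_{j<k}\alpha_jt_j^\beta\Big)^2+\sum_{j<k}\alpha_j^2\,h_j^{2+2r}\Bigg].
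\end{align}
The first sum measures how well the weights reproduce every monomial at $t$. The second discounts inaccurate samples. With the kernel
\[
 K(t,t')=\prod_{i=1}^d\big(1-t^{(i)}t'^{(i)}/R^2\big)^{-1},
\]
the first sum equals
\begin{align}\label{eq:kernelform}
 K(t,t)-2\sum_{j}\alpha_jK(t,t_j)+\sum_{i,j}\alpha_i\alpha_jK(t_i,t_j).
\end{align}
So \eqref{eq:s} is a strictly convex quadratic problem in $k$ unknowns. Its minimizer $\alpha(t)$ is a continuous rational function on $T$, and $s_k(t)>0$. The combined iterate and the combined residual are
\[
 \hat X_k(t)=\sum_{j<k}\alpha_j(t)(x_j+w_{j+1}),\qquad \hat\phi_k(t)=\sum_{j<k}\alpha_j(t)\sigma_j .
\]
We accept the weights $\alpha(t)$ if the combined residual is zero to within its own uncertainty, that is, if $t$ lies in
\begin{align}\label{eq:Tk}
 T_k=\{t\in T:\ \|\hat\phi_k(t)\|\le 2s_k(t)\}.
\end{align}

\begin{algorithm}[H]
\caption{Kernel-Safeguarded Anderson Accelerated pNM}\label{alg}
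\begin{algorithmic}[1]
\State Choose $x_0$, $U$, $V$, $R$, $\rho$, and $r\in(0,1)$. Set $t_0=0$ and $h_0=\rho+\|f(x_0)\|$.
\For{$k=0,1,\dots$}
\State Solve \eqref{eq:step} for $w_{k+1}$ and $\sigma_k$
\State {\bf if} $T_{k+1}=\emptyset$ {\bf then} stop and report that there is no root within $\rho$ of $x_0$
\State Choose any $t_{k+1}\in T_{k+1}$
\State $x_{k+1}\gets\hat X_{k+1}(t_{k+1})$ and $h_{k+1}\gets s_{k+1}(t_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

Every iterate has the form \eqref{eq:aa}. The choice in line 5 that is closest to Anderson's is a minimizer of $\|\hat\phi_{k+1}\|/s_{k+1}$, but the analysis allows any choice. Lines 4 and 5 involve $d$ variables, do not evaluate $f$, and do not depend on $n$. When $d=1$, the condition in \eqref{eq:Tk} is one polynomial inequality of degree at most $2k+2$.

\section{Convergence Analysis}\label{sec:cvg}

We first show that the numbers $h_k$ decay quickly (Section \ref{subsec:decay}), and then that they bound the true residuals (Section \ref{subsec:main}). In these two subsections Assumption \ref{ass} holds, $R\le R_0$, the pair $f,x_0$ is $\delta$-close, and $\rho\le\delta$. We will decrease $\delta\le\min\{\delta_0,R/2\}$ finitely many times, which does not affect the constants.

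Let $\cH$ be the Hilbert space of real power series $g=\sum_\beta g_\beta t^\beta$ with $\|g\|_{\cH}^2=\sum_\beta g_\beta^2R^{2|\beta|}<\infty$. Then $K_t=K(t,\cdot)$ satisfies $g(t)=\langle g,K_t\rangle$, and $t\mapsto K_t$ is bounded and Lipschitz on $[-R/2,R/2]^d$. Parseval's identity on the torus $|t^{(i)}|=R$ and Lemma \ref{lem:red}(a) give
\begin{align}\label{eq:norms}
 \sum_{i=1}^{n+d}\|(Z-z^*)^{(i)}\|_{\cH}^2\le1,\qquad \|(\phi-\phi_*)^{(i)}\|_{\cH}\le C\delta .
\end{align}
Regard $\cH$ as a subspace of $\cH\oplus\ell^2$, let $\mathbf{e}_0,\mathbf{e}_1,\dots$ be the standard basis of $\ell^2$, and put
\[
 \psi_j=K_{t_j}+h_j^{1+r}\mathbf{e}_j .
\]
Definition \eqref{eq:s} says that $s_k(t)$ is the distance from $K_t$ to the affine hull of $\psi_0,\dots,\psi_{k-1}$. In particular $s_k(t)\le\|K_t-K_0\|+h_0^{1+r}$. Since $h_0\le C\delta$, we may assume
\begin{align}\label{eq:small}
 h_k\le C\delta\le1\quad\text{and}\quad s_k(t)\le C\delta\qquad\text{for all $k$ and all } t\in T .
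\end{align}

\subsection{Decay of the Error Estimates}\label{subsec:decay}

The multiplicity enters only through the next lemma. It says that, where $\phi$ is small, the values of any function in $\cH$ are determined by $\mu$ numbers up to an error $\mathcal O(\|\phi\|)$, and by $\mu d$ further numbers up to an error $\mathcal O(\|\phi\|^2)$.

\begin{lemma}\label{lem:div}
Let $\mu<\infty$ and let $\delta$ be sufficiently small. There are an affine subspace $E_0\subset\cH$ of dimension at most $\mu-1$ and a linear subspace $E_1\subset\cH$ of dimension at most $\mu d$, both depending on $\phi$, such that for every $t\in T$,
\begin{align}\label{eq:split}
 K_t=a_t+b_t+c_t,\qquad a_t\in E_0,\quad b_t\in E_1,
\end{align}
with $\|a_t\|\le C$, $\|b_t\|\le C\|\phi(t)\|$, and $\|c_t\|\le C\|\phi(t)\|^2$.
\end{lemma}

\begin{proof}
For $0<\tau\le R/2$, let $\mathcal A$ be the Banach algebra of real power series with norm $\|g\|_\tau=\sum_\beta|g_\beta|\tau^{|\beta|}$. By the Cauchy--Schwarz inequality, $\|g\|_\tau\le(4/3)^{d/2}\|g\|_{\cH}$. By Lemma \ref{lem:red}(d), there are monomials $p_1=1,p_2,\dots,p_\mu$ that form a basis of $\R\{t\}/(\phi_*)$. Consider the linear map
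\[
 M_\phi:\R^\mu\times\mathcal A^d\to\mathcal A,\qquad M_\phi(y,u)=\sum_{l=1}^\mu y^{(l)}p_l+\sum_{i=1}^d\phi^{(i)}u^{(i)} .
\]

We first construct a bounded right inverse of $M_{\phi_*}$. Each monomial of degree at most $\mu$ can be written as $\sum_l y^{(l)}p_l+\sum_i\phi_*^{(i)}u^{(i)}$ with convergent series $u^{(i)}$, and with $y=0$ if the degree is $\mu$. Fix $\tau$ so small that these finitely many series lie in $\mathcal A$. A monomial of higher degree is a monomial of degree $\mu$ times another monomial, and we multiply the representation of the first factor by the second. Every $t^\beta$ now has a preimage of norm at most $C\|t^\beta\|_\tau$. Since $\|\cdot\|_\tau$ is a weighted $\ell^1$ norm, this assignment extends to a bounded linear right inverse $W$.

By \eqref{eq:norms}, $\|M_\phi-M_{\phi_*}\|\le C\delta$. For small $\delta$ we get $\|M_\phi W-I\|\le1/2$, so $W(M_\phi W)^{-1}$ is a right inverse of $M_\phi$ of norm at most $2\|W\|$. Its components are functionals $\ell_l$ and operators $Q_i$ on $\mathcal A$, of norm at most $C$, such that $g=\sum_l\ell_l(g)p_l+\sum_i\phi^{(i)}Q_ig$. Apply this identity once more to each $Q_ig$, and evaluate at $t\in T$, taking $\delta\le\tau$. We obtain
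\begin{align}\label{eq:twice}
 g(t)=\sum_l p_l(t)\,\ell_l(g)+\sum_{i,l}\phi^{(i)}(t)\,p_l(t)\,\ell_l(Q_ig)+\sum_{i,i'}\phi^{(i)}(t)\,\phi^{(i')}(t)\,(Q_{i'}Q_ig)(t).
\end{align}
The three sums are bounded linear functionals of $g\in\cH$. Let $a_t$, $b_t$, and $c_t$ represent them. The norm bounds are immediate. Since $p_1=1$, the first functional lies in $\ell_1+\operatorname{span}\{\ell_2,\dots,\ell_\mu\}$. The second lies in the span of the $\mu d$ functionals $\ell_l\circ Q_i$.
\end{proof}

From now on, $\zeta>1$ is the positive root of $\zeta^{d+1}=\zeta^d+r$.

\begin{lemma}\label{lem:count}
Let $\delta$ be sufficiently small. Let $t_1,\dots,t_k\in T$ be arbitrary, and let $h_j=s_j(t_j)$ for $1\le j\le k$. Write $h_{(1)}\ge\dots\ge h_{(k)}$ for these $k$ numbers in decreasing order.
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item At most $C\log^d(1/\eps)$ of them exceed $\eps$.
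\item If $\mu<\infty$ and $\|\phi(t_j)\|\le4h_j$ for $1\le j\le k$, then $h_{(j)}\le\exp(-c\,\zeta^{j/\mu})$ for $1\le j\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v_j=\psi_j-\psi_0$. The distance from $v_j$ to $\operatorname{span}\{v_1,\dots,v_{j-1}\}$ is $(h_j^2+h_j^{2+2r})^{1/2}\ge h_j$. Removing vectors from the span can only increase this distance. The volume of a parallelepiped is the product of its successive heights, so for every $I\subset\{1,\dots,k\}$,
\begin{align}\label{eq:vol}
 \prod_{j\in I}h_j\le\Big\|\bigwedge_{j\in I}v_j\Big\| .
\end{align}
To bound the right-hand side, we split each $v_j$ into parts and expand the wedge product. A term vanishes if it has more factors from some subspace than the dimension of that subspace. Every other term is bounded by the product of the norms of its factors.

(a) Let $0<s\le h_{(1)}$, let $I$ be the set of $j$ with $s^{1+r/4}<h_j\le s$, and let $q=|I|$. Put $l=\lceil2\log_2(1/s)\rceil$. Since $|t_j^{(i)}|\le R/2$, the series $K_{t_j}$ is within $C2^{-l}\le Cs^2$ of its truncation to degree less than $l$ in each variable. Hence $v_j$ is the sum of a vector of norm at most $C$ in a fixed subspace of dimension at most $m=l^d+1$, and a vector of norm at most $Cs^{1+r}$. If $q\ge4m/r$, then \eqref{eq:vol} gives
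\[
 s^{(1+r/4)q}\le C^qs^{(1+r)(q-m)}\le C^qs^{(1+r/2)q}.
\]
This says $1\le Cs^{r/4}$, which contradicts \eqref{eq:small} for small $\delta$. Therefore $q<4m/r\le C\log^d(1/s)$. Apply this to each $s=h_{(1)}^{(1+r/4)^i}$, $i\ge0$, that exceeds $\eps$. Summing the geometric series proves (a).

(b) By Lemma \ref{lem:div},
\[
 v_j=(a_{t_j}-\psi_0)+b_{t_j}+(c_{t_j}+h_j^{1+r}\mathbf{e}_j).
\]
The three parts have norms at most $C$, $Ch_j$, and $Ch_j^{1+r}$. The first parts lie in a linear space of dimension at most $\mu$, and the second parts lie in one of dimension at most $\mu d$. Let $|I|=q\ge\mu(d+1)$, and consider a nonzero term among the $3^q$ terms of the expansion. Let $I_1$ and $I_3$ be the sets of indices that contribute their first and third parts. Then $|I_1|\le\mu$ and $|I_3|\ge q-\mu(d+1)$, and the term has norm at most
\[
 C^q\prod_{j\in I}h_j\ \prod_{j\in I_1}h_j^{-1}\ \prod_{j\in I_3}h_j^{r}.
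\]
Since every $h_j\le1$, inequality \eqref{eq:vol} yields a constant $C_0\ge1$ such that
\begin{align}\label{eq:key}
 \prod\big(\text{the $\mu$ smallest $h_j$, $j\in I$}\big)\ \le\ C_0^{\,q}\,\prod\big(\text{the $q-\mu(d+1)$ largest $h_j$, $j\in I$}\big)^r .
\end{align}

Put $A=C_0^{2/r}$, $L_j=-\log(Ah_{(j)})$, and $S_i=L_1+\dots+L_{\mu i}$ for $\mu i\le k$. The $L_j$ are nondecreasing, and $L_1\ge1$ for small $\delta$. Let $i_0=2(d+1)+\lceil2/r\rceil$. For $i\ge i_0$, apply \eqref{eq:key} to the $q=\mu i$ largest of the $h_j$ and take logarithms. This gives
\[
 S_i-S_{i-1}\ \ge\ rS_{i-d-1}+\mu\Big(\frac{ri}{2}-r(d+1)-1\Big)\log A\ \ge\ rS_{i-d-1}.
\]
We have $S_i\ge1\ge\zeta^{i-i_0}$ for $1\le i\le i_0$. Since $\zeta^{d+1}=\zeta^d+r$, induction gives $S_i\ge\zeta^{i-i_0}$ for every $i\geq 1$ with $\mu i\le k$. Hence $\mu L_{\mu i}\ge S_i-S_{i-1}\ge r\zeta^{i-d-1-i_0}$ for $i\ge i_0$. Because the $L_j$ are nondecreasing and at least one, it follows that $L_j\ge c\,\zeta^{j/\mu}$ for all $j\le k$. This proves (b).
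\end{proof}

The proof never locates the roots of $\phi$, and it places no condition on the geometry of the points $t_j$. For this reason false roots, like the one in \eqref{eq:ghost}, need no separate treatment.

\subsection{Superlinear Convergence}\label{subsec:main}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $R\in(0,R_0]$ and $r\in(0,1)$. There are constants $\delta>0$ and $C$ such that Algorithm \ref{alg} has the following properties for every $f\in\mathcal F$ with $\|f-f_*\|_{\mathcal F}\le\delta$, every $x_0$ with $\|x_0-x^*\|\le\delta$, every $\rho\in(0,\delta]$, and all choices in line 5.
\begin{enumerate}[itemsep=0.1em]
\item Each linear system \eqref{eq:step} has a unique solution.
\item If $f$ has a root $\bar x$ with $\|\bar x-x_0\|\le\rho$, then $V^T(\bar x-x_0)\in T_k$ for all $k\geq 1$. In particular, a report in line 4 is always correct.
\item For every $\eps\in(0,1/e]$, the number of indices $k$ with $\|f(x_k)\|>\eps$ is at most
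\begin{align}\label{eq:keps}
 k_\eps=\begin{cases}\ \mu\,\dfrac{\log\log(1/\eps)}{\log\zeta}+C&\text{if }\mu<\infty,\\[1em] \ C\log^d(1/\eps)&\text{if }\mu=\infty.\end{cases}
\end{align}
\end{enumerate}
Thus, within $k_\eps$ iterations, the algorithm either finds $x_k$ with $\|f(x_k)\|\le\eps$ or correctly reports that there is no root within $\rho$ of $x_0$.
\end{theorem}

\begin{proof}
Write $\hat Z_k=(\hat X_k,\hat\phi_k)$. We prove by induction on $k\ge1$ that, as long as the algorithm runs, $\hat Z_k$ is defined and
\begin{align}\label{eq:model}
 \|\hat Z_k(t)-Z(t)\|\le\sqrt2\,s_k(t)\qquad\text{for all }t\in T .
\end{align}
Assume that this holds for the indices $1,\dots,k-1$, which is an empty assumption when $k=1$. For $1\le j<k$ we have $t_j\in T_j$, and therefore
\begin{align}\label{eq:ind}
 \|x_j-X(t_j)\|\le2h_j,\qquad \|\phi(t_j)\|\le4h_j .
\end{align}
For $j=0$, Lemma \ref{lem:red}(b) gives $\|x_0-X(0)\|\le C\|f(x_0)\|\le Ch_0$. By \eqref{eq:small} and Lemma \ref{lem:red}(a), $\|x_j-x^*\|\le C\delta+b_1/2\le b_1$ for all $j<k$. Lemma \ref{lem:red}(c) shows that these steps are defined, and that their errors $\xi_j=(x_j+w_{j+1},\sigma_j)-Z(t_j)$ satisfy $\|\xi_j\|\le Ch_j^2$.

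Group the $h_j$ according to the intervals $(2^{-l-1},2^{-l}]$. Lemma \ref{lem:count}(a) and \eqref{eq:small} give
\begin{align}\label{eq:noise}
 \sum_{j<k}\frac{\|\xi_j\|^2}{h_j^{2+2r}}\ \le\ C\sum_{j<k}h_j^{2-2r}\ \le\ C\sum_{l:\ 2^{-l}\le C\delta}(l+1)^d\,2^{-(2-2r)l}\ \le\ 1 .
\end{align}
The last inequality holds for small $\delta$, independently of $k$, because $r<1$. Define a linear map $G:\cH\oplus\ell^2\to\R^{n+d}$ by
\[
 G\Big(g+\sum_j y_j\mathbf{e}_j\Big)=\Big(\big\langle (Z-z^*)^{(i)},g\big\rangle\Big)_{i=1}^{n+d}+\sum_{j<k}y_j\,\frac{\xi_j}{h_j^{1+r}} .
\]
By \eqref{eq:norms} and \eqref{eq:noise}, its Hilbert--Schmidt norm is at most $\sqrt2$. Moreover, $GK_t=Z(t)-z^*$, and $G\psi_j=(x_j+w_{j+1},\sigma_j)-z^*$ for $j<k$. The weights sum to one, so
\begin{align}\label{eq:G}
 \hat Z_k(t)-Z(t)=G\Big(\sum_{j<k}\alpha_j(t)\psi_j-K_t\Big).
\end{align}
The vector in parentheses has norm $s_k(t)$. This proves \eqref{eq:model}, and with it property 1.

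Let $\bar x$ be a root with $\|\bar x-x_0\|\le\rho$, and let $\bar t=V^T(\bar x-x_0)\in T$. For $2\delta\le b_1$, Lemma \ref{lem:red}(b) gives $Z(\bar t)=(\bar x,0)$. By \eqref{eq:model},
\begin{align}\label{eq:root}
 \|\hat\phi_k(\bar t)\|\le\sqrt2\,s_k(\bar t),\qquad \|\hat X_k(\bar t)-\bar x\|\le\sqrt2\,s_k(\bar t).
\end{align}
The first inequality is property 2.

For any $t\in T_k$, the identity $f(X(t))=U\phi(t)$ and \eqref{eq:model} give a constant $C_1\ge2$ with
\begin{align}\label{eq:res}
 \|f(\hat X_k(t))\|\le\|\phi(t)\|+C\|\hat X_k(t)-X(t)\|\le C_1s_k(t).
\end{align}
In particular $\|f(x_k)\|\le C_1h_k$, and this also holds for $k=0$. By \eqref{eq:ind}, Lemma \ref{lem:count} applies to every finite initial segment of the iteration. If $\mu<\infty$, then $C_1h_{(j)}>\eps$ forces $c\,\zeta^{j/\mu}<\log(C_1/\eps)$. If $\mu=\infty$, we use part (a) of the lemma. In both cases at most $k_\eps$ indices satisfy $C_1h_k>\eps$, which proves property 3.
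\end{proof}

We add three remarks. First, the residuals need not decrease monotonically, since the method may have to abandon a false root. When $\mu<\infty$, the best residual so far satisfies $\min_{j\le k}\|f(x_j)\|\le C\exp(-c\,\zeta^{k/\mu})$. It has R-order at least $\zeta^{1/\mu}$, with the same constants for all nearby problems.

Second, the difficulty has not been hidden in line 5. Suppose $\|f(x_j)\|>\eps$ for all $j<k$. Then $h_j\ge c\eps$, so $s_k\ge c\eps^2/\sqrt k$ on $T$ by \eqref{eq:s}. Projection onto an affine subspace is nonexpansive, so $s_k$ is $C$-Lipschitz, and by \eqref{eq:G} so is $\hat\phi_k$. Let
\[
 T_k'=\{t\in T:\|\hat\phi_k(t)\|^2\le2s_k(t)^2\}.
\]
If $T_k'$ is empty, \eqref{eq:root} excludes a root. Otherwise, every point of $T$ within $c\eps^2/\sqrt k$ of $T_k'$ belongs to $T_k$, for a suitable $c$. Renegar's algorithm \cite{Re92} takes a bounded set defined by a fixed number of polynomial inequalities in a fixed number of variables, and either finds it empty or returns a point within $\eps'$ of it. Its count of arithmetic operations and comparisons is a polynomial in the degree times $\log\log(3+1/\eps')$. We apply it to $T_k'$ and clip the result to $T$. For fixed $d$ and $\mu<\infty$, the total cost of selecting the targets is then polynomial in $\log\log(1/\eps)$ and independent of $n$.

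Third, near a bifurcation point one often wants every branch. The freedom in line 5 provides this with the same bound.

\begin{corollary}\label{cor:all}
In the setting of Theorem \ref{thm:main}, let $t_k$ maximize $s_k$ over $T_k$ at each step. Then there is an index $1\le k\le k_\eps+1$ such that every root of $f$ within $\rho$ of $x_0$ lies within $\eps$ of the set $\hat X_k(T_k)$, and every point $x$ of this set satisfies $\|f(x)\|\le\eps$.
\end{corollary}

\begin{proof}
If $T_k$ is empty for such an index, there are no roots to approximate. Otherwise $C_1h_k\le\eps$ for some $1\le k\le k_\eps+1$, so $C_1s_k\le\eps$ on all of $T_k$. Apply \eqref{eq:root} and \eqref{eq:res}.
\end{proof}

\subsection{Smooth Problems}\label{subsec:smooth}

Analyticity lets one kernel serve every multiplicity. If an upper bound on $\mu$ is known, finitely many derivatives suffice. For a $C^\infty$ map, the multiplicity is defined as before, using Taylor series and the ring of formal power series.

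\begin{theorem}\label{thm:smooth}
Let $f_*$ be $C^\infty$ near a root $x^*$ of multiplicity $\mu<\infty$, and let $J_*$ be invertible. Let $r\in(0,1)$, let $q=\mu(d+1)+\lceil2\mu/r\rceil$, and let $p>q-1+d/2$ be an integer. In \eqref{eq:s}, replace the first sum by \eqref{eq:kernelform}, where $K$ is a fixed, sufficiently large multiple of the reproducing kernel of the Sobolev space $H^p(\R^d)$. Then the conclusions of Theorem \ref{thm:main} hold for all $f$ sufficiently close to $f_*$ in the $C^p$ norm on a fixed ball about $x^*$, with
\[
 k_\eps=q\log_2\log(1/\eps)+C .
\]
\end{theorem}

\begin{proof}
Constants may now also depend on $K$. The proof of Lemma \ref{lem:red}, carried out on real balls, gives a map $Z$ with properties (a)--(d), where (d) refers to formal power series. By the inverse function theorem, $Z$ is bounded in $C^p$ independently of $f$. Since $Z\to Z_*$ uniformly as $\delta\to0$ and $p\ge q$, the convergence also holds in $C^{q-1}$.

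The space $\cH$ is now $H^p(\R^d)$ with a rescaled norm, and it embeds in $C^{q-1}$. In particular $t\mapsto K_t$ is Lipschitz, so \eqref{eq:small} holds. Multiply $Z-z^*$ by a fixed smooth cutoff equal to one near the origin. The first inequality in \eqref{eq:norms} then holds once the multiple defining $K$ is large enough.

We next show that the splitting \eqref{eq:split} holds at any $q$ points $y_1,\dots,y_q\in T$, with subspaces that depend on these points. The Kergin interpolant of $g\in C^{q-1}(T)$ is the polynomial
\[
 (Pg)(t)=\sum_{j=1}^q\int_{\Delta_j}D^{j-1}g(\theta_1y_1+\dots+\theta_jy_j)\,[\,t-y_1,\dots,t-y_{j-1}\,]\,d\theta ,
\]
where $\Delta_j$ is the simplex of $j$ nonnegative weights with sum one, carrying the uniform measure of mass $1/(j-1)!$. It agrees with $g$ at $y_1,\dots,y_q$ \cite{Ke80,Mi80}. The formula shows that its coefficients are bounded by $C\|g\|_{C^{q-1}}$. It also shows that as $\delta\to0$, uniformly in the points, $P\phi$ tends to the Taylor polynomial $\tilde\phi$ of $\phi_*$ of degree $q-1\geq\mu$.

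The components of $\phi_*-\tilde\phi$ vanish to order at least $\mu+1$, so they lie in the product of $(\phi_*)$ and the maximal ideal. By Nakayama's lemma, $\tilde\phi$ generates the same ideal as $\phi_*$, and so it has multiplicity $\mu$. The proof of Lemma \ref{lem:div} therefore gives \eqref{eq:twice} with $\tilde\phi$, $P\phi$, and $Pg$ in place of $\phi_*$, $\phi$, and $g$. At the points $y_j$ we have $Pg=g$ and $P\phi=\phi$. This yields \eqref{eq:split} there, with the same bounds.

Consequently \eqref{eq:key} holds for every set $I$ of exactly $q$ indices at which $\|\phi(t_j)\|\le4h_j$. Since $r(q-\mu(d+1))\ge2\mu$, it implies $\min_Ih_j\le C(\max_Ih_j)^2$. Under the hypothesis of Lemma \ref{lem:count}(b) we thus have $h_{(j+q)}\le Ch_{(j)}^2$, and for small $\delta$,
\[
 h_{(j)}\le\exp(-c\,2^{j/q}).
\]
This bound implies the conclusion of Lemma \ref{lem:count}(a). Its hypothesis is supplied by \eqref{eq:ind} at each stage of the induction, so it can be used in \eqref{eq:noise}. The rest of the proof of Theorem \ref{thm:main} is unchanged.
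\end{proof}

\subsection{Special Case: Folds and Pitchforks}\label{subsec:special}

Suppose the null space of $f_*'(x^*)$ is one dimensional. Take $d=1$, and let $U$ and $V$ be unit left and right null vectors. Then $\mu$ is the order of vanishing of the scalar function $\phi_*$ at zero. For analytic $f_*$, it is finite exactly when $x^*$ is an isolated real root. Differentiating $f_*(X_*(t))=U\phi_*(t)$ twice gives
\[
 \phi_*'(0)=0,\qquad \phi_*''(0)=U^Tf_*''(x^*)(V,V).
\]
So the 2-regular case treated in \cite{DP23,DPR24,Da25} is exactly the case $\mu=2$. It includes folds and transcritical bifurcations.

Now suppose $f_*(Sx)=Sf_*(x)$ for an orthogonal matrix $S$ with $S^2=I$, and that the bifurcation breaks this symmetry, so that $Sx^*=x^*$ and $SV=-V$. The Jacobian commutes with $S$, and hence $SU=-U$. On the other hand, $Sf_*''(x^*)(V,V)=f_*''(x^*)(SV,SV)=f_*''(x^*)(V,V)$. It follows that $\phi_*''(0)=0$, and 2-regularity fails. A nondegenerate pitchfork has $\mu=3$. Applying Theorem \ref{thm:main} to $f_*=f(\cdot,\lambda^*)$ covers these cases and all of their imperfect versions.

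\begin{corollary}\label{cor:bif}
Let $f(x,\lambda)$ be analytic near $(x^*,\lambda^*)$, with any finite number of parameters. Let $x^*$ be an isolated root of $f(\cdot,\lambda^*)$ with a one dimensional null space. For sufficiently small fixed $R$ and $\rho$, there are a neighborhood of $(x^*,\lambda^*)$ and a constant $C$ with the following property. For every $(x_0,\lambda)$ in the neighborhood, Algorithm \ref{alg} with $d=1$ reaches residual $\eps$, or excludes a root within $\rho$ of $x_0$, in at most
\[
 \mu\,\frac{\log\log(1/\eps)}{\log\big((1+\sqrt{1+4r})/2\big)}+C
\]
iterations.
\end{corollary}

As $r\to1$, the guaranteed uniform order tends to $1.272\ldots$ at a fold and to $1.173\ldots$ at a pitchfork.

\section{Lower Bounds}\label{sec:lower}

We now show that both lines of \eqref{eq:keps} have the best possible dependence on $\eps$ when $d=1$. Let $b_2=\min\{b_1,R_0\}$. By a {\it method} we mean any deterministic rule that picks real points $y_1,y_2,\dots$ within $b_2$ of $x^*$, using the values of $f$ and $f'$ at the earlier points. The method may know $f_*$ and $x^*$. The first bound below adapts a classical adversary argument \cite{BWW73}.

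\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold with $d=1$, and let $0<\delta\le\delta_0$. There is a constant $C$, which may depend on $\delta$, with the following property. For every method and every $k\ge1$, there is an $f\in\mathcal F$ with $\|f-f_*\|_{\mathcal F}\le\delta$ that has a root within $\delta$ of $x^*$ and satisfies
\[
 \min_{j\le k}\|f(y_j)\|\ge\begin{cases}\exp(-C\,3^k)&\text{if }\mu<\infty,\\ \exp(-Ck)&\text{if }\mu=\infty.\end{cases}
\]
\end{theorem}

\begin{proof}
For a real polynomial $g$ with $|g|\le\delta$ on the complex disk $|t|\le b$, let
\[
 f_g(x)=f_*(x)+U\,g\big(V^T(x-x^*)\big).
\]
Then $\|f_g-f_*\|_{\mathcal F}\le\delta$. Apply Lemma \ref{lem:red} with $x_0=x^*$. By \eqref{eq:inj}, $X=X_*$ and $\phi=\phi_*+g$. With $t_j=V^T(y_j-x^*)$, part (b) of the lemma gives $\|f_g(y_j)\|\ge c|\phi(t_j)|$. Choose $0<\tau\le b_2$ so that $\|X_*(t)-x^*\|\le\delta$ on $[-\tau,\tau]$. It suffices to bound $|\phi(t_j)|$ from below while keeping a zero of $\phi$ in $[-\tau,\tau]$.

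Let $\Pi_j(t)=\prod_{i=1}^j(t-t_i)^2$ and $B=\max\{1,4b^2\}$, so that $|\Pi_j|\le B^j$ on the disk. Adding a multiple of $\Pi_j$ to $g$ does not change $f_g$ or $f_g'$ at $y_1,\dots,y_j$. It therefore does not change $y_1,\dots,y_{j+1}$.

Suppose $\mu<\infty$. Choose $g_0(t)=\eta t$ with $|\eta|b\le\delta/2$ and $\phi_*'(0)+\eta\ne0$. Decrease $\tau$ so that $\phi_*+g_0$ has opposite signs at $\pm\tau$. Let $\kappa>0$ be smaller than $\delta/2$ and smaller than the moduli of these two values. For $j=1,\dots,k$, let $y_j$ be the $j$th point chosen for $g_{j-1}$, and set
\[
 g_j=g_{j-1}\pm\kappa(2B)^{-j}\,\Pi_{j-1},
\]
using the sign of $(\phi_*+g_{j-1})(t_j)$, or either sign if this value is zero. Since $|g_k-g_0|\le\kappa$ on the disk, $g=g_k$ is allowed and $\phi=\phi_*+g_k$ has a zero in $[-\tau,\tau]$. By construction,
\begin{align}\label{eq:adv}
 |\phi(t_j)|\ge\kappa(2B)^{-j}\prod_{i<j}(t_j-t_i)^2 .
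\end{align}
By Cauchy's estimate, $\phi$ has a Lipschitz constant $\Lambda\geq 1$ on $[-b_2,b_2]$ that does not depend on $k$ or on the method. Put $m_0=1$ and $m_j=\min\{m_{j-1},|\phi(t_j)|\}$. If $m_j<m_{j-1}/2$, then $m_j=|\phi(t_j)|$ and $|t_j-t_i|\ge m_i/(2\Lambda)$ for $1\le i<j$, and we insert this in \eqref{eq:adv}. Otherwise $m_j\ge m_{j-1}/2$. In both cases,
\[
 \log(1/m_j)\le Cj+2\sum_{i<j}\log(1/m_i).
\]
The partial sums $P_j=\sum_{i\le j}\log(1/m_i)$ thus satisfy $P_j\le3P_{j-1}+Cj$, and so $\log(1/m_k)\le C\,3^k$.

Suppose $\mu=\infty$, so that $\phi_*\equiv0$. Let $\kappa=\delta/\big(1+(4B/\tau^2)^k\big)$, and run the method with the constant $g=\kappa$. By Chebyshev's theorem on monic polynomials, $\Pi_k(\bar t)\ge(\tau/2)^{2k}$ for some $\bar t\in[-\tau,\tau]$. Replace $g$ by $\kappa\,(1-\Pi_k/\Pi_k(\bar t))$. This polynomial is bounded by $\delta$ on the disk, produces the same points $y_1,\dots,y_k$, and vanishes at $\bar t$. At every $t_j$ it equals $\kappa\ge\exp(-Ck)$.
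\end{proof}

For an analytic problem with a one dimensional null space, Theorems \ref{thm:main} and \ref{thm:lower} determine the worst-case number of function and Jacobian evaluations over a small neighborhood of $f_*$. It is $\Theta(\log\log(1/\eps))$ if $x^*$ is isolated and $\Theta(\log(1/\eps))$ if it is not. Algorithm \ref{alg} attains both without being told which case holds.

\section{Conclusion}

We have shown that the linear phase of Newton-type methods near a bifurcation point can be removed. With a safeguard that tests the Anderson weights against nonlinear functions of a few coordinates, an accelerated pNM reaches residual $\eps$ in $\mathcal O(\log\log(1/\eps))$ steps, uniformly over all problems near a singularity of finite multiplicity. The result holds from a full ball of initial guesses, for null spaces of any dimension, and without 2-regularity.

The analysis is local and assumes exact arithmetic, and we have not reported numerical experiments. Kernel matrices with clustered points are ill-conditioned, so a stable floating-point treatment of \eqref{eq:s} needs separate study. We do not claim that the factor $\mu/\log\zeta$ in \eqref{eq:intro} is optimal. We also leave open whether finite multiplicity is necessary for uniform superlinear convergence when the null space has dimension two or more.

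\begin{thebibliography}{99}\small

\bibitem{AAFV19} M. Ahookhosh, F. J. Arag\'on Artacho, R. M. T. Fleming, and P. T. Vuong, {\it Local convergence of the Levenberg-Marquardt method under H\"older metric subregularity}, arXiv:1703.07461.

\bibitem{An65} D. G. Anderson, {\it Iterative procedures for nonlinear integral equations}, J. ACM, 12 (1965), pp. 547--560.

\bibitem{AGV85} V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko, {\it Singularities of Differentiable Maps, Volume I}, Birkh\"auser, 1985.

\bibitem{BWW73} R. Brent, S. Winograd, and P. Wolfe, {\it Optimal iterative processes for root-finding}, Numer. Math., 20 (1973), pp. 327--341.

\bibitem{Da25} M. Dallas, {\it Anderson acceleration for perturbed Newton methods}, arXiv:2508.12513.

\bibitem{DP23} M. Dallas and S. Pollock, {\it Newton-Anderson at singular points}, arXiv:2207.12334.

\bibitem{DPR24} M. Dallas, S. Pollock, and L. G. Rebholz, {\it Analysis of an adaptive safeguarded Newton-Anderson algorithm of depth one with applications to fluid problems}, arXiv:2402.09295.

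\bibitem{DK85} D. W. Decker and C. T. Kelley, {\it Expanded convergence domains for Newton's method at nearly singular roots}, SIAM J. Sci. Statist. Comput., 6 (1985), pp. 951--966.

\bibitem{DPW13} R. DeVore, G. Petrova, and P. Wojtaszczyk, {\it Greedy algorithms for reduced bases in Banach spaces}, Constr. Approx., 37 (2013), pp. 455--466.

\bibitem{GLSY07} M. Giusti, G. Lecerf, B. Salvy, and J.-C. Yakoubsohn, {\it On location and approximation of clusters of zeros: case of embedding dimension one}, Found. Comput. Math., 7 (2007).

\bibitem{Go00} W. J. F. Govaerts, {\it Numerical Methods for Bifurcations of Dynamical Equilibria}, SIAM, 2000.

\bibitem{Gr85} A. Griewank, {\it On solving nonlinear equations with simple singularities or nearly singular solutions}, SIAM Rev., 27 (1985), pp. 537--563.

\bibitem{GO83} A. Griewank and M. R. Osborne, {\it Analysis of Newton's method at irregular singularities}, SIAM J. Numer. Anal., 20 (1983), pp. 747--773.

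\bibitem{Gu01} H.-M. Gutmann, {\it A radial basis function method for global optimization}, J. Global Optim., 19 (2001), pp. 201--227.

\bibitem{IKS18} A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov, {\it Critical solutions of nonlinear equations: local attraction for Newton-type methods}, Math. Program., 167 (2018), pp. 355--379.

\bibitem{KKZ26} M. Karapetyants, V. Kolmogorov, and J. Zapata, {\it A superlinear arclength endgame for corank-one singular polynomial systems}, arXiv:2607.06329.

\bibitem{KS83} C. T. Kelley and R. Suresh, {\it A new acceleration method for Newton's method at singular points}, SIAM J. Numer. Anal., 20 (1983), pp. 1001--1009.

\bibitem{Ke80} P. Kergin, {\it A natural interpolation of $C^K$ functions}, J. Approx. Theory, 29 (1980), pp. 278--293.

\bibitem{Ku64} H. J. Kushner, {\it A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise}, J. Basic Eng., 86 (1964), pp. 97--106.

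\bibitem{LLZ23} K. Lee, N. Li, and L. Zhi, {\it Two-step Newton's method for deflation-one singular zeros of analytic systems}, arXiv:2305.10803.

\bibitem{LVZ06} A. Leykin, J. Verschelde, and A. Zhao, {\it Newton's method with deflation for isolated singularities of polynomial systems}, Theoret. Comput. Sci., 359 (2006), pp. 111--122.

\bibitem{Mi80} C. A. Micchelli, {\it A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation}, Rocky Mountain J. Math., 10 (1980), pp. 485--497.

\bibitem{OR70} J. M. Ortega and W. C. Rheinboldt, {\it Iterative Solution of Nonlinear Equations in Several Variables}, Academic Press, 1970.

\bibitem{Po19} S. Pollock, {\it Fast convergence to higher multiplicity zeros}, arXiv:1911.10647.

\bibitem{Re92} J. Renegar, {\it On the computational complexity of approximating solutions for real algebraic formulae}, SIAM J. Comput., 21 (1992), pp. 1008--1025.

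\bibitem{SF84} R. B. Schnabel and P. D. Frank, {\it Tensor methods for nonlinear equations}, SIAM J. Numer. Anal., 21 (1984), pp. 815--843.

\bibitem{SKKS10} N. Srinivas, A. Krause, S. Kakade, and M. Seeger, {\it Gaussian process optimization in the bandit setting: no regret and experimental design}, in Proc. ICML, 2010.

\end{thebibliography}

\end{document}
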